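# Discovering Safe Workflow Nets from Incomplete Event Streams without Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract** An event log shows only part of a system's behaviour, so a discovery algorithm seems forced either to leave behaviour out or to guess it. We show that this choice can be avoided for safe workflow nets without silent or duplicate transitions and without traces shorter than three, even if the log lacks most events and all case identifiers. The input is one stream of time-stamped activities. Cases are independent, have bounded duration and arrive by a Poisson process. Events are recorded independently with a common unknown probability, and spurious events are added at unknown Poisson rates. We construct a weighted Petri net that, with high probability, allows no trace outside the system and accepts all but an $\varepsilon$-fraction of its cases. Stream length and running time are polynomial in the number $n$ of activities, in $1/\varepsilon$, and in a given bound on the rates, the inverse arrival and recording rates, and the sixth moment of the trace length. No completeness is assumed, and the system need not be free-choice or block-structured. For independent intact traces, we show that $\Theta(n^2/\varepsilon)$ traces are necessary and sufficient. The discovered net need not be sound: we prove that soundness can force such nets to be exponentially large. We also prove that allowing silent transitions in the system makes exponentially many traces necessary.

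**Keywords:** process discovery, incomplete event logs, safe Petri nets, rediscoverability, case identifiers

## 1 Introduction

Information systems record the steps of the processes they support, and *process discovery* turns these records into a model such as a Petri net. The records are rarely complete. Most traces that a system can produce never occur. In the traces that do occur, events go unrecorded. The remaining events may not say to which case they belong.

Leemans, Fahland and van der Aalst [18] studied the first kind of incompleteness and described the dilemma it causes. A model that leaves out unseen behaviour says little about future cases, while a model that includes it may be wrong. They replaced yes-or-no relations between activities by numerical ones and showed experimentally that this helps. Their proof of *rediscoverability*, the recovery of the system's language, still needs a block-structured system and a log containing every directly-follows pair.

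In this paper, we ask what can be guaranteed about the system when no completeness is assumed. We call a model *precise* if all its traces are traces of the system. Its *recall* is the probability that it accepts a new case. A precise model with high recall generalises without guessing wrong.

Our main result (Theorem 6) is that such a model can be found in polynomial time, with high probability, under all three kinds of incompleteness at once. It covers every safe workflow net that has no silent or duplicate transitions and no trace shorter than three. We assume independent cases of bounded duration, Poisson arrivals, Poisson background noise, and independent loss of events at a common rate. The rates need only be bounded, not known. The distribution of traces is arbitrary apart from a moment bound on their length.

The idea is as follows. In a safe net, an input place of an activity holds *exactly* one token whenever that activity occurs. This is a linear equation in the numbers of earlier events, so it gives a null vector of a second-moment matrix. The entries of that matrix are frequencies of subsequences of at most three activities, which can be estimated without reconstructing any case. The algorithm never finds the places of the system. It enforces all null vectors approximately, and since token counts are integers, it thereby enforces the true places exactly.

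In the remainder of this paper, Section 2 discusses related work and Section 3 introduces nets, logs and streams. Section 4 defines the behavioural relation we use, and Section 5 gives the algorithm. Section 6 proves the main result, extends it to bounded nets, gives conditions for exact rediscovery and proves lower bounds. Section 7 concludes.

## 2 Related Work

The $\alpha$-algorithm [1] and the Inductive Miners [17,18] rediscover restricted classes of nets from directly-follows complete logs. Weber, Bordbar and Tiňo [23] analyse the probability that a miner succeeds on a random log. Hiraishi [12] identifies a subclass of safe nets from firing sequences, and Esparza, Leucker and Schlund [6] compensate for incompleteness by querying a teacher. Like these works, we judge a model by its sequential behaviour; trace frequencies cannot distinguish concurrency from interleaving [16].

Region-based and polyhedral miners [24,4] derive linear inequalities from the activity counts of prefixes. Enforcing every valid inequality generalises poorly: for $n$ concurrent activities, each unseen count vector is cut off by some inequality. Synthesis of elementary nets is NP-complete [2], whereas Schmitt's flip-flop nets can be synthesised by linear algebra modulo two [21]. These works are the closest precursors of our construction for intact logs.

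Learning without false positives by taking a closure of the examples is classical [19,11], as is the obstacle that disjunctions pose to it [14]. We use both ideas. In planning, Stern and Juba [22] learn safe action models from observed states, and Gösgens, Jansen and Geffner [10] learn from intact action traces by enumerating candidate predicates.

Discovery without case identifiers has been approached by expectation–maximisation [7] and by integer programming [20]. Our statistical tools come from elsewhere. Subsequence counts are used in recovery from deletions [3], cumulants separate superimposed Poisson sources in spectrometry [8], and regularised moment matrices are used to estimate supports [5]. Our estimate of the loss rate follows the idea of Frisch's scheme [9].

To our knowledge, a distribution-free polynomial guarantee of precision and recall for all safe nets has not been published, even for intact traces.

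## 3 Traces, Petri Nets, Event Streams and Completeness

*Traces.* Let $\Sigma$ be a known set of $n$ activities, and let $d=n+1$. A *trace* is a word over $\Sigma$. We use an end marker $\blacksquare$ and write $u\sqsubseteq w$ if $u$ is a prefix of $w$. The vector $x(u)\in\mathbb Z^d$ has coordinates indexed by $\{0\}\cup\Sigma$: we set $x_0(u)=1$, and $x_a(u)$ is the number of occurrences of $a$ in $u$. The unit vector of coordinate $0$ is $\mathbf e_0$. Unmarked norms are Euclidean or operator norms.

*Petri Nets and Workflow Nets.* A *system* $N$ is a Petri net with transition set $\Sigma$, arcs of weight one, an initial marking and a final marking. It thus has no silent or duplicate transitions. Self-loops and any number of places are allowed. Its language $\mathcal L(N)$, assumed non-empty, consists of the firing sequences from the initial to the final marking. It is *$k$-bounded* if no reachable marking has more than $k$ tokens in a place, and *safe* if it is 1-bounded.

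A *workflow net* has a source place without incoming arcs and a sink place without outgoing arcs, and every node lies on a path from source to sink. The initial marking is one token in the source, and the final marking is one token in the sink. Let $S$ be the activities that consume from the source and $E$ those that produce in the sink. Every transition has an input and an output place. Hence in each trace exactly the first event is in $S$ and exactly the last is in $E$. The net is *sound* if the final marking is always reachable and no transition is dead.

*Discovered Nets.* A *discovered net* $H$ is a place/transition net with arc weights and transition set $\Sigma\cup\{\blacksquare\}$. Its language is the set of $w\in\Sigma^*$ for which $w\blacksquare$ can fire. It is *precise* if $\mathcal L(H)\subseteq\mathcal L(N)$. For a distribution $\mu$ on $\mathcal L(N)$, its *recall* is $\mu(\mathcal L(H))$.

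*Logs and Streams.* An *intact log* is a finite multiset of traces of $N$. A *stream* is generated as follows.

- A *case* has an arrival time and a trace of $N$. Its events carry strictly increasing time stamps within one time unit after its arrival. The timing is otherwise arbitrary.
- The cases form a Poisson point process whose law is invariant under a shift by one time unit. On average $\rho$ cases arrive per unit, and $\mu$ is the distribution of their traces.
- Each event is recorded independently with probability $p$.
- Spurious events form an independent Poisson process with the same shift invariance and mean $\nu$ per unit, distributed arbitrarily over the activities.

Only the activities and time stamps of recorded and spurious events are observed. Daily or weekly rhythms are allowed, as the time unit can be a multiple of their period. We say that $B$ *bounds the stream to order $j$* if
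$$\rho,\ 1/\rho,\ \nu,\ 1/p\le B\qquad\text{and}\qquad \mathbb E_{w\sim\mu}|w|^{2j}\le B^{2j}.$$

*Completeness.* For a set $L$ of traces and $t\in\Sigma\cup\{\blacksquare\}$, let
$$W_t(L)=\operatorname{span}\{x(u): ut\sqsubseteq w\blacksquare,\ w\in L\}.$$
A set $L\subseteq\mathcal L(N)$ is *span-complete* if $W_t(L)=W_t(\mathcal L(N))$ for all $t$. A distribution is span-complete if its support is. There are $d$ spaces of dimension at most $d$, so every system has a span-complete log of at most $d^2$ traces. This notion is needed only for exact rediscovery.

## 4 Behavioural Relations

Losing an event changes which activities follow each other directly, but preserves the order of the remaining events. We therefore count subsequences.

**Definition 1 (frequencies and moment matrices).** *For a word $v$, let $F(v)$ be the expected number of occurrences of $v$ as a not necessarily contiguous subsequence of $w\sim\mu$. Put $F(v\blacksquare)=F(v)$ and $F(\blacksquare)=1$. For $t\in\Sigma\cup\{\blacksquare\}$, the moment matrix of $t$ is*
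$$C_t=\mathbb E_{w\sim\mu}\sum_{ut\sqsubseteq w\blacksquare}x(u)x(u)^{\mathsf T}.$$

The matrix $C_t$ is positive semidefinite, and its range is $W_t(\operatorname{supp}\mu)$. The product $x_a(u)x_b(u)$ counts pairs of positions in $u$. Splitting these pairs by their order gives
$$\begin{aligned}
C_t[0,0]&=F(t),\qquad C_t[0,a]=C_t[a,0]=F(at),\\
C_t[a,b]&=F(abt)+F(bat)+[a=b]\,F(at).
\end{aligned}\tag{1}$$

Next, we relate these matrices to places. For a place $q$, let $f_q\in\mathbb Z^d$ have the initial number of tokens of $q$ in coordinate $0$, and the effect of $a$ on $q$ in coordinate $a$. After a firing sequence $u$, the place holds $f_q\cdot x(u)$ tokens. Writing $m_{\rm fin}$ for the final marking, define
$$G_t=\{f_q-\mathbf e_0: q\text{ an input place of }t\}\quad(t\in\Sigma),\qquad G_\blacksquare=\{f_q-m_{\rm fin}(q)\mathbf e_0: q\text{ a place}\}.$$

**Lemma 2.** *Let $N$ be safe. Then $G_t\subseteq\{-1,0,1\}^d$, and $w\in\mathcal L(N)$ if and only if $g\cdot x(u)=0$ for all $ut\sqsubseteq w\blacksquare$ and $g\in G_t$. In particular, $C_tg=0$ for all $g\in G_t$.*

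*Proof.* The entries are differences of numbers in $\{0,1\}$. After a firing sequence $u$, safeness implies that $t\in\Sigma$ is enabled exactly if each of its input places holds one token. This is the condition expressed by $G_t$. By induction on prefixes, the conditions for $t\in\Sigma$ say that $w$ can fire. Those for $\blacksquare$ say that it reaches the final marking. □

**Example 3.** Let $s$ consume the source token and mark a place $q$, as well as a private input place for each of $a,b,c$. Both $a$ and $c$ move the token from $q$ to $q'$ and mark a private output place. Activity $b$ moves the token back to $q$. Finally, $e$ consumes from $q'$ and both output places and marks the sink. This sound, safe net has language $\{sabce,scbae\}$. Exchanging $b$ and $c$ gives a net with the disjoint language $\{sacbe,sbcae\}$.

Under the uniform distributions, the two nets have equal $F(v)$ for all $|v|\le2$. Frequencies of pairs therefore do not suffice. On the coordinates $0,a,c$, the two matrices $C_b$ are
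$$\tfrac12\begin{pmatrix}2&1&1\\1&1&0\\1&0&1\end{pmatrix}\qquad\text{and}\qquad\tfrac12\begin{pmatrix}2&1&1\\1&1&1\\1&1&1\end{pmatrix}.$$
The first has the null vector $(-1,1,1)$, which expresses that $b$ needs the token in $q'$.

## 5 Algorithm

We first describe how frequencies are estimated from a stream. Second, we show how linear tests become places. Third, we give the algorithm.

### 5.1 Counting without Case Identifiers

Cut the stream into the *windows* $[3i,3i+2)$ for $i\ge0$, and measure time in each window from its beginning. Counting subsequences in a window mostly counts coincidences between different cases. We cancel these with counts taken across independent windows.

**Definition 4 (estimator).** *Let $v=v_1\cdots v_j$, and take $j$ windows. For a partition $\pi$ of $\{1,\dots,j\}$, assign a different window to each block. Let $X_\pi$ count the tuples of observed events in which the $i$-th event has activity $v_i$ and lies in the window of the block of $i$, and whose times satisfy $\theta_1<\dots<\theta_j$ and $\theta_1<1$. Put*
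$$Y_v=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,X_\pi .$$

For pairs, this is the count within one window minus the count across two. We will show that $Y_v$ estimates
$$y(v)=\rho\,p^{|v|}F(v).$$

### 5.2 From Guards to Places

A *guard* of $t\in\Sigma\cup\{\blacksquare\}$ is a vector $z\in\mathbb Z^d$; rational guards are scaled to integers. A trace $w$ *passes* a family of guards if $z\cdot x(u)\ge0$ for every $ut\sqsubseteq w\blacksquare$ and every guard $z$ of $t$.

Given a *horizon* $h\in\mathbb N$, the function NET creates one place for each guard $z$ of each $t$. Let $K_z=(h+1)\|z\|_\infty$ and $z_\blacksquare=0$. The place initially holds $K_z+z_0$ tokens. Transition $t$ consumes $K_z$ tokens from it and produces $K_z+z_t$. Every other transition $a$ consumes $\max(-z_a,0)$ and produces $\max(z_a,0)$.

**Lemma 5.** *Every trace of the resulting net passes the guards. Conversely, a passing trace $w$ is accepted if $|z\cdot x(u)|\le K_z$ for all guards $z$ and all $u\sqsubseteq w$. This holds in particular if $|w|\le h$.*

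*Proof.* After a firing sequence $u$, the place of a guard $z$ of $t$ holds $K_z+z\cdot x(u)$ tokens. It thus permits $t$ exactly if $z\cdot x(u)\ge0$. It blocks another activity $a$ only if $K_z+z\cdot x(ua)<0$, and it blocks $\blacksquare$ only if $t=\blacksquare$. The last claim follows from $\|x(u)\|_1=|u|+1$. □

### 5.3 The Algorithm: Moment Miner

The function CALIBRATE, given in Appendix A, recovers $F$ from estimates of $y$ without knowing the rates.

> **function** MOMENTMINER(stream, $B,\varepsilon,\delta$)
> 1. $\eta\leftarrow\varepsilon/(32d^4)$ and $h\leftarrow\lceil 2B/\varepsilon\rceil$
> 2. for $|v|\in\{2,3\}$: $\hat y(v)\leftarrow$ a median of means of $Y_v$ over disjoint groups of windows
> 3. $\hat F\leftarrow$ CALIBRATE($\hat y$)
> 4. for each $t\in\Sigma\cup\{\blacksquare\}$:
>    - $\hat C_t\leftarrow$ the matrix (1), with $\hat F$ in place of $F$
>    - $R_t\leftarrow\eta(\hat C_t+2\eta I)^{-1}$
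>    - give $t$ the guards $\mathbf e_0/(4d)\pm r$ for each row $r$ of $R_t$
> 5. **return** NET(guards, $h$)

The guards of $t$ say that $\|R_tx(u)\|_\infty\le1/(4d)$. All arithmetic is rational. If a step is undefined, for instance because a matrix is singular, a net with empty language is returned.

## 6 Rediscoverability

We first prove the guarantee that needs no completeness. We then turn to exact rediscovery, and finally to lower bounds.

### 6.1 Precision and Recall without Completeness

**Theorem 6.** *Let $N$ be a safe workflow net without silent or duplicate transitions and without traces shorter than three. Let $B$ bound a stream of $N$ to order 3, and let $\varepsilon,\delta\in(0,1)$. From $\operatorname{poly}(n,B,1/\varepsilon)\log(2/\delta)$ time units of the stream, Moment Miner computes a net $H$ with at most $2(n+1)^2$ places such that, with probability at least $1-\delta$,*
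$$\mathcal L(H)\subseteq\mathcal L(N)\qquad\text{and}\qquad\mu(\mathcal L(H))\ge1-\varepsilon .$$
*Its running time is polynomial in $n$, $B$, $1/\varepsilon$, $\log(2/\delta)$ and the number of events read.*

*If $\rho$ and $p$ are known and $\nu=0$, the same can be achieved for every safe system.*

The proof has three parts. We show that the stream reveals $y$ (Lemma 7), that $y$ reveals $F$ (Lemma 8), and that an approximate moment matrix yields suitable guards (Lemma 9).

**Lemma 7.** *Fix $j$, and let $B$ bound the stream to order $j$. If $j\ge2$ or $\nu=0$, then each $v$ of length $j$ satisfies $\mathbb EY_v=y(v)$ and $\mathbb EY_v^2=O_j(B^{4j})$.*

*Proof.* Regard each spurious event as a case with one event, and mark each case with the set of its recorded events. The marked cases form a Poisson process; call its intensity measure $\Lambda$. Window $i$ depends only on the cases arriving in $[3i-1,3i+2)$. Hence the windows are independent and identically distributed.

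Classify each tuple counted by $X_\pi$ by the partition $\sigma$ that groups positions belonging to the same case. Then $\sigma$ refines $\pi$, written $\sigma\le\pi$. The multivariate Mecke equation [15, Theorem 4.4] states that the expected sum of a non-negative function over $r$-tuples of distinct points of a Poisson process is its integral against $\Lambda^r$. We apply it in each window and use that the windows are independent and identically distributed. The expected number of tuples of type $\sigma$ is then
$$I_\sigma=\int\#\{\text{tuples in }[0,2)\text{ that take block }i\text{ of }\sigma\text{ from case }\omega_i\}\;d\Lambda^{|\sigma|}(\omega),$$
where the tuples must satisfy the activity and time conditions of Definition 4. This does not depend on $\pi$, so $\mathbb EX_\pi=\sum_{\sigma\le\pi}I_\sigma$.

The coefficient of $X_\pi$ in $Y_v$ is the Möbius function from $\pi$ to the one-block partition $\hat1$. By Möbius inversion, $\mathbb EY_v=I_{\hat1}$.

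An occurrence of $v$ within one case that begins in $[0,1)$ ends before time 2. Thus $I_{\hat1}$ is the expected number of recorded within-case occurrences that begin in $[0,1)$. By shift invariance, it equals the expected number of recorded occurrences in cases that arrive in $[0,1)$. This is $\rho p^jF(v)$, since one-event cases contribute nothing for $j\ge2$.

Finally, $|Y_v|=O_j(U^j)$, where $U$ is the total length of the cases arriving in $3j$ time units. Their number $J$ is Poisson with mean at most $6jB$. By Minkowski's inequality, $\mathbb EU^{2j}\le B^{2j}\,\mathbb EJ^{2j}=O_j(B^{4j})$. □

**Lemma 8.** *Fix $j\ge3$. Let $N$ be a workflow net without traces shorter than three, and let $B$ bound its stream to order $j$. For each $\alpha\in(0,1)$ there is a $\beta=1/\operatorname{poly}(n,B,1/\alpha)$ with the following property. Given all $y(v)$ with $2\le|v|\le j$ up to error $\beta$, CALIBRATE computes all $F(v)$ with $|v|\le j$ up to error $\alpha$, in polynomial time.*

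The start and end activities fix the scale, and $p$ is the least rate for which all moment matrices are positive semidefinite. The detailed proof is in Appendix A.

The first two parts of the next lemma need no lower bound on non-zero eigenvalues. This is why Theorem 6 allows arbitrarily rare behaviour.

**Lemma 9.** *Let $\mathcal X$ be a random finite multiset in $\mathbb R^D$ for which $C=\mathbb E\sum_{x\in\mathcal X}xx^{\mathsf T}$ is finite. Let $\hat C$ be symmetric with $\|\hat C-C\|\le\eta$, and put $R=\eta(\hat C+2\eta I)^{-1}$.*

(a) *If $Cg=0$, then $|g\cdot x|\le3\|g\|\,\|Rx\|$ for every $x\in\mathbb R^D$.*

(b) *$\mathbb E\sum_{x\in\mathcal X}\|Rx\|^2\le\eta D$.*

(c) *If $x$ is in the range of $C$ and all non-zero eigenvalues of $C$ are at least $\gamma$, then $\|Rx\|\le4\eta\|x\|/\gamma$.*

*Proof.* Let $A=\hat C+2\eta I$. Then $\eta I\preceq A-C\preceq3\eta I$, so $0\prec R\preceq I$.

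(a) We have $g\cdot x=(Ag)\cdot(A^{-1}x)=\eta^{-1}((A-C)g)\cdot(Rx)$. Apply Cauchy–Schwarz.

(b) The expectation is $\operatorname{tr}(RCR)\le\operatorname{tr}(RAR)=\eta\operatorname{tr}R\le\eta D$.

(c) Write $x=Cx'$ with $\|x'\|\le\|x\|/\gamma$. Then $Rx=\eta x'-R(A-C)x'$, which has norm at most $4\eta\|x'\|$. □

*Proof (of Theorem 6).* Let $\alpha=\eta/(3d)$, and take $\beta$ from Lemma 8. By Lemma 7 and Chebyshev's inequality, the mean of $O(B^{12}/\beta^2)$ independent copies of $Y_v$ is within $\beta$ of $y(v)$ with probability at least $3/4$. Taking medians of $O(\log(2n/\delta))$ such means makes all estimates this accurate with probability at least $1-\delta$. Assume that they are.

By Lemma 8, $\hat F$ has error at most $\alpha$. If the rates are known and $\nu=0$, we skip CALIBRATE: we take $\beta=\alpha/B^4$ and divide $\hat y(v)$ by $\rho p^{|v|}$ for $1\le|v|\le3$. In both cases, (1) gives $\|\hat C_t-C_t\|\le3\alpha d=\eta$ for all $t$.

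– *Precision.* Let $w\in\mathcal L(H)$, $ut\sqsubseteq w\blacksquare$ and $g\in G_t$. By Lemma 5, $\|R_tx(u)\|\le\sqrt d/(4d)$. Lemmas 2 and 9(a) give
$$|g\cdot x(u)|\le3\sqrt d\cdot\frac{\sqrt d}{4d}=\frac34 .$$
As $g\cdot x(u)$ is an integer, it is zero. By Lemma 2, $w\in\mathcal L(N)$.

– *Recall.* Draw a new trace $w\sim\mu$. If it fails a guard, then $\|R_tx(u)\|^2>1/(16d^2)$ for some $ut\sqsubseteq w\blacksquare$. By Lemma 9(b), Markov's inequality and a union bound over the $d$ values of $t$, this has probability at most $16\eta d^4=\varepsilon/2$. Moreover, $\Pr(|w|>h)\le B/h\le\varepsilon/2$. By Lemma 5, all other traces are accepted.

There are $2d^2$ guards. Counting tuples of at most three events and inverting rational matrices take polynomial time, and the arc weights have polynomially many bits. □

The argument extends to bounded nets, although the output is then no longer a Petri net.

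**Corollary 10.** *Fix $k$. Let $N$ be a $k$-bounded workflow net without silent or duplicate transitions and without traces shorter than three. Let $B$ bound its stream to order $2k+1$. Then the precision and recall of Theorem 6 are achieved, with polynomial stream length and running time, by a model whose guards are polynomial inequalities of degree at most $k$ in $x(u)$.*

*Proof.* For $t\in\Sigma$, replace $x(u)$ by $x(u)^{\otimes k}$, of dimension $D=d^k$. Replace $f_q-\mathbf e_0$ by $g=\bigotimes_{i=1}^k(f_q-i\mathbf e_0)$, so that $\|g\|_\infty\le k^k$. The integer
$$g\cdot x(u)^{\otimes k}=\prod_{i=1}^k\bigl(f_q\cdot x(u)-i\bigr)$$
vanishes exactly if $q$ holds between 1 and $k$ tokens. The characterisation in Lemma 2 therefore carries over, with $\blacksquare$ treated as before.

A product of at most $2k$ activity counts is the number of certain tuples of positions. Grouping these by relative order, including ties, writes each entry of the new moment matrix as a sum of $O_k(1)$ values $F(vt)$ with $|v|\le2k$. Lemmas 7 and 8 estimate these values.

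Use the threshold $\theta=1/(4k^kD)$ in place of $1/(4d)$, and take $\eta=\varepsilon\theta^2/(dD)$. Accept the traces that pass all guards. Lemma 9(a) again bounds the integers in question by $3/4$, and Lemma 9(b) bounds the rejection probability by $d\eta D/\theta^2=\varepsilon$. □

### 6.2 Exact Rediscovery

For a set $L$ of traces, let $Z=\{x\in W_\blacksquare(L):x_0=0\}$. The *span net* of $L$ gives each $t$ the guards $\pm z$, where $z$ ranges over an integer basis of $(W_t(L)+Z)^\perp$. Its horizon is $2^n$. For an intact log, we raise the horizon to the length of the longest trace if that is larger. With weights written in binary, Gaussian elimination computes this net in polynomial time.

**Theorem 11.** *Let $N$ be a safe system, and let $H$ be the span net of a set $L\subseteq\mathcal L(N)$.*

(a) *$H$ is precise. If $L$ is an intact log, then $H$ accepts all its traces.*

(b) *If $L$ is span-complete, then $\mathcal L(H)=\mathcal L(N)$.*

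(c) *If $L$ consists of $m$ independent traces from any $\mu$, then the expected recall is at least $1-(d^2+1)/(m+1)$.*

*Proof.* (a) A vector in $Z$ is a linear combination of vectors $x(w)$, $w\in L$, whose coefficients sum to zero. All these traces reach the same marking, so every $f_q$ is orthogonal to $Z$, as is $\mathbf e_0$. Together with Lemma 2, this shows that $G_t$ is orthogonal to $W_t(L)+Z$. Both claims now follow from Lemmas 2 and 5.

(b) Every $w\in\mathcal L(N)$ passes the guards. Write $w=uv$. A marking of a safe net is determined by the parities of the activity counts, so there are at most $2^n$ reachable markings. Hence some $u'$ with $|u'|<2^n$ reaches the same marking as $u$. Since $u'v\in\mathcal L(N)$, span-completeness gives $x(u)-x(u')\in Z$. Therefore $|z\cdot x(u)|=|z\cdot x(u')|\le K_z$ for each guard $z$, and Lemma 5 applies.

(c) Draw $m+1$ traces. Call one *essential* if deleting it shrinks some $W_t$ or lowers the maximum length. Some $d^2+1$ or fewer of the traces already span all $W_t$ and attain the maximum length, so at most $d^2+1$ are essential. A trace that is not essential is accepted by the span net of the others. By symmetry, the last trace is essential with probability at most $(d^2+1)/(m+1)$. □

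In particular, the frequencies $F(v)$ with $|v|\le3$ of a span-complete distribution determine the language of a safe system. This also gives rediscovery from streams.

**Theorem 12.** *In the setting of Theorem 6, let $\mu$ be span-complete, and let $\gamma>0$ be a lower bound on the non-zero eigenvalues of all $C_t$. Each of the following can be achieved with probability at least $1-\delta$, in time polynomial in the length and size of the stream.*

(a) *Given $h$ and $\gamma$, a stream of length $\operatorname{poly}(n,B,h,1/\gamma)\log(2/\delta)$ yields a precise net that accepts every trace of $N$ of length at most $h$.*

(b) *There is an $s_0$, depending on $N$ and $\mu$, such that for each given integer $s\ge s_0$, a stream of length $\operatorname{poly}(n,B,s)\log(2/\delta)$ yields a net $H$ with $\mathcal L(H)=\mathcal L(N)$.*

*Proof.* (a) Run Moment Miner with horizon $h$ and $\eta=\min(1,\gamma)/(16d(h+1))$. Precision follows as before. Let $ut\sqsubseteq w\blacksquare$ with $w\in\mathcal L(N)$ and $|w|\le h$. Then $x(u)$ is in the range of $C_t$ and has norm at most $h+1$. Lemma 9(c) gives $\|R_tx(u)\|\le1/(4d)$, and Lemma 5 applies.

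(b) The orthogonal projection $\Pi_t$ onto $\ker C_t$ is rational, because the range of $C_t$ is spanned by integer vectors. Let $s_0$ be the maximum of $3+4/\gamma$ and all denominators in these projections. Put $\eta=s^{-3}$ and estimate each $C_t$ within $\eta^2$. By the resolvent identity and by diagonalising $C_t$, respectively,
$$\|2R_t-2\eta(C_t+2\eta I)^{-1}\|\le\eta,\qquad\|2\eta(C_t+2\eta I)^{-1}-\Pi_t\|\le2\eta/\gamma .$$
Each entry of $2R_t$ is thus at distance less than $1/(2s^2)$ from that of $\Pi_t$. Rounding to the nearest fraction with denominator at most $s$ recovers $\Pi_t$, and hence $W_t(\mathcal L(N))$. Return the span net and apply Theorem 11(b). □

We do not claim a polynomial bound on $s_0$.

### 6.3 Lower Bounds

Theorem 11(c) shows that $O(n^2/\varepsilon)$ intact traces give recall $1-\varepsilon$ with probability $3/4$. We now show that this is optimal, and that silent transitions cannot be admitted.

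For the latter we use process trees [18]. The operators $\to$, $\times$ and $\wedge$ denote sequence, choice and interleaving, and $\circlearrowleft(M,M')$ has language $\mathcal L(M)(\mathcal L(M')\mathcal L(M))^*$. The class $C_R$ of [18] consists of the trees without silent or repeated leaves in which each loop body has disjoint start and end activities. Such trees translate to sound, safe workflow nets with silent routing transitions.

**Theorem 13.** *Let $\varepsilon\le1/2$. Suppose that, for every model in a class and every $\mu$, an algorithm given $m$ independent intact traces returns with probability at least $3/4$ a precise language with recall at least $1-\varepsilon$.*

(a) *For sound, safe workflow nets without silent or duplicate transitions, $m=\Omega(n^2/\varepsilon)$.*

(b) *For the process trees of $C_R$, $m\ge2^{\Omega(n)}/\varepsilon$.*

*Proof.* Suppose that the class contains models $M_1,\dots,M_K$, with $K\ge6$, and that there are traces $w_0,\dots,w_K$ with $w_j\in\mathcal L(M_i)$ exactly if $j\ne i$. Let $\mu_i$ give weight $1-2\varepsilon$ to $w_0$ and spread the rest evenly over the $w_j$ with $j\notin\{0,i\}$. Choose $i$ uniformly.

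Given the log, $i$ is uniform over the indices in $\{1,\dots,K\}$ whose traces were not seen. By Markov's inequality, more than $K/8$ indices are seen with probability at most $16\varepsilon m/K$. A successful output accepts at least $(K-1)/2$ of $w_1,\dots,w_K$. It thus rejects at most $(K+1)/2$ of them, and these must include $w_i$. Hence
$$\frac34\le\frac{16\varepsilon m}K+\frac{(K+1)/2}{7K/8}\le\frac{16\varepsilon m}K+\frac23,$$
so $m\ge K/(192\varepsilon)$. It remains to construct the models.

(a) Let $M_{ij}$ execute $a_1,\dots,a_k,b_1,\dots,b_k$ once each, between a start and an end activity, with the single constraint that $a_i$ precedes $b_j$. In $w_0$, all $a$'s precede all $b$'s. In $w_{ij}$, the $a$'s other than $a_i$ come first, then $b_ja_i$, then the remaining $b$'s. This trace violates only $M_{ij}$. Here $K=k^2$ and $n=2k+2$.

(b) Let $D_i={\to}(a_i,b_i)$ for $i\in\{1,\dots,2k,\circ,*,\dagger\}$. For a $k$-element set $P\subseteq\{1,\dots,2k\}$ with complement $\bar P$, let $M_P=\wedge(M_P',M_P'')$, where
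$$\begin{aligned}
M_P'&={\circlearrowleft}\Bigl(\times\bigl({\circlearrowleft}(\times(D_\circ,(D_i)_{i\in\bar P}),\,r_\circ),\ D_\dagger\bigr),\ \times((r_i)_{i\in\bar P})\Bigr),\\
M_P''&={\circlearrowleft}\bigl(\times(D_*,(D_i)_{i\in P}),\ \times(r_*,(r_i)_{i\in P})\bigr).
\end{aligned}$$
These trees belong to $C_R$ and have $6k+8$ activities. For $Q\subseteq\{1,\dots,2k\}$, let
$$w_Q=a_*b_*r_*\;a_\circ b_\circ r_\circ\;\Bigl(\prod_{i\in Q}a_ib_ir_i\Bigr)\;a_\dagger b_\dagger\;a_*b_* .$$
The projection of $w_Q$ on $M_P''$ is always accepted. If $Q\subseteq P$, its projection on $M_P'$ is $a_\circ b_\circ r_\circ a_\dagger b_\dagger$, which is rejected. Otherwise, the first $i\in Q\setminus P$ completes the inner loop, each further one is an iteration of the outer loop, and the projection is accepted. Take the $w_Q$ with $|Q|=k$, and $w_0=w_{\{1,\dots,2k\}}$. Then $K=\binom{2k}{k}$. □

The nets we discover may have firing sequences that cannot be completed. For nets of polynomial size without silent or duplicate transitions, this is unavoidable. We use a theorem of Kane [13]: an intersection of $K\ge2$ halfspaces in $\{0,1\}^k$ has average sensitivity $O(\sqrt{k\log K})$. Average sensitivity is the expected number of coordinates of a uniform point whose flip changes membership.

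**Theorem 14.** *There are two sound, safe workflow nets on at most $n$ activities, and a distribution $\mu$ on their common traces, with the following property. Suppose that a discovered net $H$ is precise for both, has recall at least $1/2$, and can extend each firing sequence in $\Sigma^*$ to an accepted trace. Then $H$ has $2^{\Omega(n)}$ places.*

The logs of the two systems have the same distribution. An algorithm that achieves these three properties with probability $3/4$ on each system therefore returns an exponentially large net with probability at least $1/2$, however large the log.

*Proof.* Both nets first execute $a_{1,\xi_1}\cdots a_{k,\xi_k}$ for freely chosen bits $\xi_i$, storing each bit in one of two places. They then consume the bits in order and compute their parity, using one activity for each possible combination of position, current parity and bit. With even parity, both finish with an activity $e$. With odd parity, one finishes with $oo'$ and the other with $o'o$. This uses $6k+O(1)$ activities. Let $\mu$ be uniform on the traces with even parity.

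Let $\Xi$ be the set of $\xi$ for which $a_{1,\xi_1}\cdots a_{k,\xi_k}$ can fire in $H$. Each such sequence extends to a trace of both systems, so $\Xi$ contains only even vectors. By the recall assumption, it contains at least a quarter of the cube. Its average sensitivity is therefore at least $k/4$.

That a given place has enough tokens for step $i$ is an affine inequality in $\xi$. If $H$ has $P$ places, $\Xi$ is thus an intersection of $kP$ halfspaces. Kane's theorem gives $\log(kP)=\Omega(k)$. □

Finally, Theorem 6 cannot allow unknown recording probabilities that differ between activities. A system with the single trace $sabe$, in which only $a$ is lost, with probability $1/2$, can produce the same stream as a lossless system with language $sa^*be$ that executes $sabe$ and $sbe$ equally often. Precision for the first forbids $sbe$, while recall above $1/2$ for the second requires it.

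## 7 Conclusion

We showed that safe workflow nets without silent or duplicate transitions, and without traces shorter than three, can be learned precisely and with high recall in polynomial time. Under the stream model of Section 3, this needs neither a complete log, nor intact traces, nor case identifiers. Frequencies of three activities suffice, and frequencies of two do not.

The results are theoretical. The polynomial in Theorem 6 is large, we report no experiments, and the weighted nets are better suited to checking traces than to reading. It remains open whether Theorem 12(b) holds with $s_0$ polynomial in $n$ and $1/\gamma$, and whether Theorem 6 extends to cases that compete for resources. Appendix B answers a separate question from [18] by refuting its Conjecture 13.

## A Proof of Lemma 8

*Proof.* Write $X\approx X'$ if $|X-X'|\le\operatorname{poly}(n,B)\sqrt\beta$, for a polynomial that depends only on $j$. All true values below are polynomially bounded, and all true denominators are at least inverse polynomial. Hence, for a sufficiently small inverse polynomial $\beta$, the arithmetic below preserves $\approx$ and the final errors are at most $\alpha$. We take $1/\sqrt\beta$ to be an integer.

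– *Start and end activities.* Let
$$\hat S=\{a:\hat y(ba)\le\beta\text{ for all }b\},\qquad\hat E=\{a:\hat y(ab)\le\beta\text{ for all }b\}.$$
Then $S\subseteq\hat S$ and $E\subseteq\hat E$. Let $a\in\hat S\setminus S$. Each occurrence of $a$ is preceded by exactly one start event, and $\rho p^2\ge B^{-3}$, so
$$F(a)=\sum_{s\in S}F(sa)\le2nB^3\beta .$$
The same bound holds for $a\in\hat E\setminus E$. For each pair $v$ containing such an $a$, Cauchy–Schwarz gives
$$F(v)\le\mathbb E\bigl[|w|^2\,[a\text{ occurs in }w]\bigr]\le B^2\sqrt{2nB^3\beta}\approx0 .\tag{2}$$

– *Scale and single activities.* Each trace has one start event and one later end event. Therefore
$$\sum_{s\in S,\,e\in E}F(se)=1,\qquad F(t)=\sum_{s\in S}F(st)+[t\in S]\sum_{e\in E}F(te).$$
By (2), both identities hold up to $\approx$ with $\hat S,\hat E$ in place of $S,E$. The first gives $\sum_{s\in\hat S,e\in\hat E}\hat y(se)\approx\rho p^2$. Dividing $\hat y(v)$ by this sum estimates $p^{|v|-2}F(v)$ for $2\le|v|\le j$. In particular we obtain $F$ on pairs, and the second identity then gives $F$ on single activities. It remains to find $p$.

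– *Characterising $p$.* For $t\in\Sigma$, write $C_t=P_t+T_t$, where $T_t$ collects the terms $F(abt)+F(bat)$ of (1). We have estimates of $P_t$ and of $pT_t$. For $r\in[0,1]$, we therefore have an estimate of
$$K_t(r)=rP_t+pT_t=pC_t+(r-p)P_t .$$
Clearly $K_t(p)\succeq0$. We claim that for some $t$ and all $r<p$,
$$\lambda_{\min}(K_t(r))\le-\frac{p-r}{4n^3}.\tag{3}$$

Every trace has an event, neither first nor last, that changes the marking. Otherwise, deleting its inner events would leave a trace of length two. Hence there are a marking-changing activity $b\notin S\cup E$ and an activity $t\in E$ with $F(bt)\ge1/n^2$.

Choose a place $q$ that $b$ changes; it is neither the source nor the sink. Activity $t$ occurs only last, and afterwards $q$ is empty. So $q$ holds the same number $\kappa\in\{0,1\}$ of tokens before every occurrence of $t$. Let $g=f_q-\kappa\mathbf 1_S$, where $\mathbf 1_S$ is the indicator vector of $S$. Exactly one start event precedes $t$, so $C_tg=0$. Moreover, $g_0=0$, $g_b=\pm1$ and $\|g\|^2\le4n$. Thus
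$$g^{\mathsf T}K_t(r)g=(r-p)\sum_ag_a^2F(at)\le-\frac{p-r}{n^2},$$
which proves (3).

– *Estimating $p$.* Choose a rational $\zeta=\operatorname{poly}(n,B)\sqrt\beta$ that bounds, for all $t$ and $r$, both $\sqrt\beta\,\|P_t\|$ and the error of the estimate $\hat K_t(r)$ in operator norm. Let $\hat p$ be the least multiple of $\sqrt\beta$ in $[0,1]$ such that $\hat K_t(\hat p)\succeq-2\zeta I$ for all $t\in\Sigma$. This condition can be tested in polynomial time.

The first multiple of $\sqrt\beta$ that is at least $p$ satisfies the condition, so $\hat p\le p+\sqrt\beta$. Conversely, $K_t(\hat p)\succeq-3\zeta I$ for all $t$, so (3) gives $p-\hat p\le12n^3\zeta$. Hence $\hat p\approx p$. Dividing the estimate of $p^{|v|-2}F(v)$ by $\hat p^{\,|v|-2}$ completes the computation. □

## B A Counterexample to Conjecture 13 of [18]

The conjecture states that the algorithm IMin of [18] rediscovers a model from every fitting, directly-follows complete log. Let $M=\times(c,\wedge(a_1,a_2,a_3,a_4))\in C_R$, and take the log
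$$[\,c,\ a_1a_2a_4a_3,\ a_2a_3a_1a_4,\ a_3a_4a_2a_1,\ a_4a_1a_3a_2\,].$$
It contains all twelve directly-follows pairs and all start and end activities.

Only the root cut $(\times,\{c\},\{a_1,\dots,a_4\})$ can yield $\mathcal L(M)$. A loop cut gives an infinite language, a sequence or parallel cut allows $c$ together with some $a_i$, and any other choice cut separates two of the $a_i$. By Table 1 and Definition 1 of [18], the correct cut scores $5/7=15/21$. The cut $(\wedge,\{a_1\},\{a_2,a_3,a_4,c\})$ scores $(3+1/21)/4=16/21$. IMin selects a cut of highest score, so it does not rediscover $M$.
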